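# Mixed Dampening: The Exact Price of Locality for Non-numeric Private Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Differentially private* mechanisms based on local sensitivity adapt to how a query behaves near the input database. Their natural benchmark is the *local risk*, the least error that an ε-private mechanism can guarantee on a Hamming ball around the input. When the error is a metric on $m$ outputs, this benchmark can be matched by enlarging the privacy budget by a logarithmic factor. We determine what is possible for an arbitrary utility function. With budget ε′, where $2\varepsilon\le\varepsilon'\le\min\{1,2m\varepsilon\}$, the best achievable error is $\Theta(m\varepsilon/\varepsilon')$ times the local risk, up to an additive term exponentially small in the radius. The upper bound is attained by the new *mixed dampening mechanism*. The lower bound holds for every mechanism, under approximate privacy, and for balls whose radius is linear in the database size $n$. For small budgets the radius can be $0.99n$. Thus a query can be easy on every such ball and hard on the whole space. The same construction gives a $k$-dimensional numeric query that has dimension-free $(\varepsilon,\delta)$-private error on every such ball, although the Laplace mechanism is globally optimal for it up to a constant.

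**Keywords:** Differential Privacy · Private Selection · Local Sensitivity · Instance Optimality · Graph Covers

## 1 Introduction

*Differential privacy* [12] limits the influence of any one record on the output of a computation. Noise calibrated to the worst database is often far more than the actual database requires. A long line of work therefore examines the databases near the input and adapts to them. It includes smooth sensitivity [20], propose-test-release [11] and the inverse sensitivity mechanism [4].

Farias et al. [14] brought this approach to *non-numeric* queries, where a utility function scores $m$ possible outputs and a good output must be selected. Their *local dampening mechanism* rescales each score by its *element local sensitivity*, the local sensitivity of that one score.

These methods share a premise: a query that is easy on all databases near the input should be easy at the input. For errors measured by a metric, Asi and Duchi [4] justified the premise up to a factor logarithmic in $m$ in the budget. Example 1 suggests that general utilities behave differently.

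**Example 1.** Split the outputs into halves $R_1$ and $R_2$. Every output has utility 0 unless the first record *spoils* it, which lowers its utility to −1. That record can spoil nothing, any single output of $R_1$, or all of $R_2$. A uniform choice from $R_1$ ignores the data and always has expected error at most $2/m$.

At a database that spoils nothing, all outputs have the same utility and the same element local sensitivities. A mechanism that sees only these numbers cannot tell which half is which. For one of the two ways of naming the halves, it picks $R_2$ with probability at least 1/2. With any budget of at most 1, it then has error at least $1/(2e)$ on a neighboring database.

One may hope to close this gap by examining the outputs jointly, or by examining a larger neighborhood. We show exactly how much the first idea achieves, and that the second does not help. Our contributions are the following.

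- We introduce the mixed dampening mechanism, which scores mixtures of outputs. For every utility function and every $b\le m$, it uses budget $2b\varepsilon$ and comes within a factor $8\lceil m/b\rceil$ of the ε-private local risk on every database (Section 3).
- We embed in the space of databases a graph that is as hard as a hypercube for private mechanisms, but meets every ball of linear radius in a forest (Section 4).
- We deduce our main result: no mechanism improves this trade-off by more than a constant, even against the local risk at linear radius. Matching the local risk costs a factor $\Theta(m)$ in the budget, exponentially more than for metric errors. Moreover, any generic mechanism that inspects only such a ball fails on some query that is privately solvable everywhere (Section 5).
- We show that under approximate privacy the premise also fails at linear radius for vector-valued numeric queries (Section 6).

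Section 2 gives the definitions. Related work appears in Sections 3.4 and 4.3, and Section 7 concludes. The privacy proof of Theorem 1 is in the text, and the other proofs are in the appendix.

## 2 Differential Privacy

A database is a vector $x\in\mathcal D^n$. We write $d$ for the Hamming distance and $B(x,t)$ for the ball of integer radius $t\ge0$ around $x$. Databases at distance at most 1 are *neighbors*. We write $a_+=\max\{a,0\}$.

**Definition 1 (Differential privacy).** A mechanism $M$ is $(\varepsilon,\delta)$-private if
$$\Pr[M(x)\in O]\le e^\varepsilon\Pr[M(y)\in O]+\delta$$
for all neighbors $x,y$ and all events $O$. It is ε-private if $\delta=0$.

Iterating the definition gives *group privacy*. If $d(x,y)\le j$ and $\psi$ takes values in $[0,1]$, then
$$\mathbb E\,\psi(M(x))\le e^{\varepsilon j}\,\mathbb E\,\psi(M(y))+(e^{\varepsilon j}-1)\,\delta/\varepsilon. \tag{1}$$

### 2.1 The Non-Numeric Setting

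A utility function is a map $u:\mathcal D^n\times\mathcal R\to\mathbb R$, where $|\mathcal R|=m\ge2$. The error of an output $r$ is
$$\ell(x,r)=\max_{r'}u(x,r')-u(x,r).$$
We assume that errors are bounded and scale them to lie in $[0,1]$. No bound on the sensitivity is assumed. For a distribution $q$ on $\mathcal R$ we put $\ell(x,q)=\sum_r q(r)\ell(x,r)$. For a mechanism $M$ we put $\operatorname{err}(M,x)=\mathbb E\,\ell(x,M(x))$.

### 2.2 Local Risk

**Definition 2 (Local risk).** The local risk at $x$ with radius $t$ is
$$\operatorname{Risk}_{\varepsilon,\delta}(x,t)=\inf_{M}\ \sup_{y\in B(x,t)}\operatorname{err}(M,y),$$
where $M$ ranges over the mechanisms that are $(\varepsilon,\delta)$-private on all of $\mathcal D^n$. We omit δ when it is 0.

Benchmarks of this type appear in [4, 9, 10, 17]. The benchmark mechanism may be designed with knowledge of $x$. Increasing $t$ makes the benchmark easier to match, and at $t=n$ it is the ordinary minimax error.

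**Definition 3 (Local scheme).** A *scheme* assigns a mechanism $M_u$ to each utility function $u$ on $\mathcal D^n\times\mathcal R$. It is *$t$-local* if the law of $M_u(x)$ depends only on $x$ and on the values of $u$ on $B(x,t)\times\mathcal R$.

## 3 Mixed Dampening Mechanism

In Example 1 every output is fragile, but a mixture of outputs is not. Our mechanism therefore selects a mixture and then samples from it.

### 3.1 Error Envelope and Mechanism

Fix $\varepsilon>0$, a radius $t$, and an integer $1\le b\le m$.

**Definition 4 (Error envelope).** The envelope of a distribution $q$ on $\mathcal R$ is
$$S(x,q)=\max\Big\{e^{-\varepsilon t},\ \sup_{y}e^{-\varepsilon d(x,y)}\ell(y,q)\Big\}.$$

We have $S(x,q)\ge\ell(x,q)$. Databases outside $B(x,t)$ do not affect the envelope, because errors are at most 1.

Partition $\mathcal R$, independently of the data, into $g=\lceil m/b\rceil$ blocks of size at most $b$. Let $\mathcal P$ be the set of distributions that are supported in one block and whose probabilities are multiples of $1/b$.

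**Definition 5 (Mixed dampening mechanism).** On input $x$, the mechanism $M_{MD}$ draws $q\in\mathcal P$ with probability proportional to $S(x,q)^{-b}$. It then outputs a sample from $q$.

This scheme is $t$-local.

### 3.2 Privacy Guarantee

**Theorem 1.** *$M_{MD}$ is $2b\varepsilon$-private.*

*Proof.* For neighbors $x,x'$, the triangle inequality gives $S(x,q)\le e^{\varepsilon}S(x',q)$. So each weight $S(x,q)^{-b}$ changes by a factor of at most $e^{b\varepsilon}$, and so does their sum. The choice of $q$ is therefore $2b\varepsilon$-private. Sampling from $q$ is post-processing. ∎

### 3.3 Accuracy Analysis

**Theorem 2.** *For every utility function, every database $x$ and every $\delta\ge0$,*
$$\operatorname{err}(M_{MD},x)\le 8\Big\lceil\frac mb\Big\rceil\Big(\operatorname{Risk}_{\varepsilon,\delta}(x,t)+\frac\delta\varepsilon+e^{-\varepsilon t}\Big).$$
*If $\ell(x,r)$ is the distance from $r$ to a true answer $f(x)$ in a metric on $\mathcal R$, and $b\ge\log_2m$, then the leading factor can be replaced by 16.*

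The last statement recovers the logarithmic budget factor known for metric errors [4]. For general utilities the theorem needs $b=\Omega(m)$ to reach a constant factor. Section 5 shows that this is unavoidable.

### 3.4 Related Work

The exponential mechanism [19] and permute-and-flip [18] use global sensitivity. The generalized exponential mechanism [23] and its variants [2] use a public sensitivity for each output. Local dampening [14] and smooth noisy max [8] use data-dependent sensitivities. The guarantees of these mechanisms are stated in terms of sensitivity, and they are not compared with the local risk.

Optimality against local benchmarks has been studied for metric errors [4] and for means, quantiles and related statistics [9, 10, 17]. Those benchmarks involve two databases or a small neighborhood. Reductions from robustness to privacy [5, 16] pay for the size of the output space by enlarging the neighborhood. To our knowledge, it was not known that this remedy can fail at a radius linear in $n$ while $m$ and the budgets stay fixed. A cost linear in $m$ is known for a different task, private sampling from a distribution on $m$ points [22].

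Our mechanism uses three known ideas. The exponential discount in the envelope comes from smooth sensitivity [20]. Sampling by a power of the score is the power mechanism of [13]. Selecting among distributions with small denominators goes back to [6].

## 4 Lifted Cube

Our lower bounds start from a database that encodes $k$ bits, each of which can be flipped by changing a few records. A private mechanism cannot report any of these bits reliably.

Suppose, however, that the mechanism knew the sequence of changes that led to its input. It could then trust every bit that had not changed recently. In a rooted tree, the path from the root supplies such a history. We arrange that every large ball has a consistent notion of history, while the whole space has none.

### 4.1 Lifting Theorem

Fix integers $k\ge2$ and $s\ge1$, and put $K=ks$.

**Definition 6 (Subdivided cube).** The vertices of the graph $C$ are the points of $\{0,\dots,s\}^k$ with at most one coordinate outside $\{0,s\}$. Two vertices are adjacent if their $\ell_1$ distance is 1. The points of $\{0,s\}^k$ are the *corners*.

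**Definition 7 (Covering).** A map between graphs is a *covering* if it sends the vertices adjacent to each vertex $v$ bijectively onto the vertices adjacent to the image of $v$.

A path in a graph that covers $C$ projects to a walk without backtracking. Such a walk meets a corner exactly once every $s$ steps. Between consecutive corners it moves one coordinate from one end to the other.

Define
$$\gamma(k,s)=1-\sqrt{1-(4k)^{-1/s}}\ \ge\ \max\Big\{\frac1{8k},\ 1-\sqrt{\frac{\ln(4k)}{s}}\Big\}. \tag{2}$$

**Theorem 3 (Lifting).** *Let $n\ge10^6K^3$ and $t\le\gamma(k,s)\,n$. There are a finite set $\mathcal D$, a connected graph $Y$ whose vertices are databases in $\mathcal D^n$, a covering $\varphi:Y\to C$, and a map $\pi$ from $N=\{y:d(y,Y)\le K\}$ to $Y$ with the following properties.*

1. *Adjacent vertices of $Y$ are neighboring databases.*
2. *For every $z\in\mathcal D^n$, the vertices of $Y$ in $B(z,t+24K)$ induce a forest.*
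3. *The map $\pi$ fixes $Y$ and satisfies $d(y,\pi(y))\le15K$. If $y,y'\in N$ are neighbors, then $\pi(y)$ and $\pi(y')$ are joined in $Y$ by a path with at most 8 edges.*

*Moreover, for every $k,s,t$ there is an $n$ for which such objects exist with $\mathcal D=\{0,1\}$.*

### 4.2 Global and Local Views

Globally, $Y$ inherits the hardness of the cube. Let $X$ be the set of vertices of $Y$ that lie over corners.

**Lemma 1.** *Let $M$ be $(\varepsilon',\delta')$-private with $\varepsilon's\le1$, and let $x$ be uniform in $X$. For every coordinate $i$ and all events $O_0,O_s$,*
$$\Pr[M(x)\in O_{\varphi(x)_i}]\le e\,\Pr[M(x)\in O_{s-\varphi(x)_i}]+2\delta'/\varepsilon'.$$

To define queries on all databases, we use
$$a(y)=\varphi(\pi(y))\quad(y\in N),\qquad \lambda(y)=\big(1-2d(y,Y)/K\big)_+ .$$
Any expression multiplied by $\lambda(y)$ is read as 0 outside $N$.

For the local view, fix a center $z$. Let $T$ be the forest in property 2, and choose a root in each of its components. Put
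$$\Omega=N\cap B(z,t+K),\qquad \kappa(y)=\big(\min\{K-d(y,Y),\ t+K-d(y,z)\}\big)_+ .$$
We will use three facts.

- **(F1)** The integer $\kappa$ changes by at most 1 between neighbors and vanishes outside Ω.
- **(F2)** We have $\pi(\Omega)\subseteq T$, and neighbors in Ω have images joined in $T$ by a path with at most 8 edges. Indeed, the path in property 3 stays within distance $t+16K+8$ of $z$.
- **(F3)** For $y\in B(z,t)$ we have $\kappa(y)=(K-d(y,Y))_+$, and hence $\lambda(y)=(2\kappa(y)/K-1)_+$.

### 4.3 Related Work

The graph $Y$ is an iterated $\mathbb Z_2$-homology cover. Arzhantseva, Guentner and Špakula [3] used these covers to separate coarse embeddability from Yu's property A [25]. Ostrovskii [21] used such covers to embed graphs of large girth in $\ell_1$.

To reach a radius linear in $n$, we group edges into records by a coloring in the spirit of tree codes [24] and apply the Johnson bound. The retraction $\pi$ then extends the queries to all databases. The mechanism of Section 6 is a private version of the standard proof that trees have property A. Lemma 1 is an Assouad-type argument.

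Borgs et al. [7] showed that an ε-private mechanism on a subset of the databases always extends to a $2\varepsilon$-private mechanism on all of them. Our results show that mechanisms on overlapping subsets cannot be glued at constant cost. The analogous local-to-global question for Lipschitz maps is studied in [15].

## 5 Application 1: Selection

### 5.1 Problem Statement

Let $m\ge8$ and $0<\varepsilon\le\varepsilon'\le1$. Apply Theorem 3 with $k=\lfloor m/2\rfloor$ and $s=\lfloor1/\varepsilon'\rfloor$. The outputs are the pairs $(i,c)$ with $1\le i\le k$ and $c\in\{0,s\}$, and
$$u\big(y,(i,c)\big)=-\lambda(y)\,\frac{|a(y)_i-c|}{s}.$$
If $m$ is odd, we add one output whose utility is always −1.

The task is to name any one coordinate together with its value. The best utility is always 0, so $\ell=-u$. The global sensitivity of $u$ is at most $8/s+2/K\le9/s$.

### 5.2 Private Mechanism for One Ball

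Fix a center $z$, and put $\alpha=\varepsilon/16$ and $H=s\lfloor k/4\rfloor$. Call the pair $(i,c)$ *correct* at a vertex $v$ if $\varphi(v)_i=c$.

Each pair $r$ has a counter $h(\cdot,r)$ on $T$. At a root it is 0 if $r$ is correct and $H$ otherwise. At a child $v'$ of $v$,
$$h(v',r)=\begin{cases}\max\{h(v,r)-1,\,0\}&\text{if $r$ is correct at }v',\\ \min\{h(v,r)+1,\,H\}&\text{otherwise.}\end{cases}$$

Let $h^*(y,r)=\min\{h(\pi(y),r),\kappa(y)\}$ for $y\in\Omega$, and let $h^*(y,r)=0$ elsewhere. The mechanism $M_z$ outputs the pair $r$ with probability proportional to $e^{-\alpha h^*(y,r)}$.

### 5.3 Accuracy Analysis

**Theorem 4 (Easy on every ball, hard globally).** *Let $m\ge8$, $0<\varepsilon\le\varepsilon'\le1$, $n\ge10^6(m/\varepsilon')^3$, and*
$$t\le n\cdot\max\Big\{\frac1{4m},\ 1-\sqrt{2\varepsilon'\ln(2m)}\Big\}.$$
*There is a utility function with $m$ outputs, over a finite record domain, such that:*

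1. *$\operatorname{Risk}_\varepsilon(z,t)\le 3456\,\dfrac{\varepsilon'}{m\varepsilon}$ for every database $z$.*
2. *Every $(\varepsilon',\delta')$-private mechanism with $\delta'\le\varepsilon'/(20m)$ has expected error at least $1/4$ on some database.*

*For every radius $t$, the same conclusions hold with binary records for a suitable $n$.*

The benchmark mechanisms in part 1 are purely private. The mechanisms excluded in part 2 may know the whole utility function, and their δ′ need not shrink with $n$.

**Corollary 1 (Price of locality).** *Let $m,n,t,\varepsilon,\varepsilon'$ be as in Theorem 4, with $2\varepsilon\le\varepsilon'\le2m\varepsilon$ and $t\ge(\ln m)/\varepsilon$. Consider the factors $A$ such that every utility function with $m$ outputs on databases of size $n$ has an $\varepsilon'$-private mechanism $M$ with*
$$\operatorname{err}(M,x)\le A\,\big(\operatorname{Risk}_\varepsilon(x,t)+e^{-\varepsilon t}\big)\quad\text{for all }x.$$
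*The infimum of these factors is $\Theta(m\varepsilon/\varepsilon')$, with absolute constants. Mixed dampening attains it up to a constant.*

The loss is not an artifact of the benchmark. Local schemes suffer it even against the ordinary minimax error.

**Corollary 2 (Limits of local schemes).** *In the setting of Theorem 4, consider a $t$-local scheme whose mechanisms are $(\varepsilon',\delta')$-private with $\delta'\le\varepsilon'/(20m)$. There is a utility function on which the scheme has error at least $1/4$ at some database, while a single ε-private mechanism has error at most $3456\,\varepsilon'/(m\varepsilon)$ at every database.*

## 6 Application 2: Vector Queries

### 6.1 Problem Statement

Let $k\ge2$, $0<\varepsilon'\le1$ and $s=\lfloor1/\varepsilon'\rfloor$. With the objects of Theorem 3, define
$$f(y)=\lambda(y)\,a(y)\in\mathbb R^k.$$
Since $\|a(y)\|_1\le K$, the global $\ell_1$ sensitivity of $f$ is at most $8+2=10$. The Laplace mechanism with budget ε′ therefore has expected $\ell_1$ error at most $10k/\varepsilon'$.

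### 6.2 Private Mechanism for One Ball

Fix a center $z$ and $\varepsilon,\delta\in(0,1]$. Put $\alpha=\varepsilon/16$ and $W=8+\lceil\alpha^{-1}\ln(16/\delta)\rceil$. Let $\operatorname{anc}(v,j)$ be the ancestor $j$ steps above $v$ in $T$, or the root if there is no such ancestor.

Draw $J_1,J_2$ independently from $\{8,\dots,8+2W\}$, giving $j$ probability proportional to $e^{-\alpha|j-8-W|}$. On input $y\notin\Omega$, output 0. On input $y\in\Omega$, output
$$\Big(\frac{2(\kappa(y)-J_1)}K-1\Big)_+\ \varphi\big(\operatorname{anc}(\pi(y),J_2)\big).$$
The mechanism thus reports an answer from a random time in the recent past.

### 6.3 Accuracy Analysis

**Theorem 5.** *Let $n\ge10^6(k/\varepsilon')^3$ and $t\le\gamma(k,s)\,n$. The query $f$ has the following properties.*

1. *For every $z$ and all $\varepsilon,\delta\in(0,1]$, the mechanism above is $(\varepsilon,\delta)$-private. On $B(z,t)$ its $\ell_1$ error is always $O(\varepsilon^{-1}\log(2/\delta))$.*
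2. *Every $(\varepsilon',\delta')$-private mechanism with $\delta'\le\varepsilon'/40$ has expected $\ell_1$ error at least $k/(16\varepsilon')$ on some database.*

Here $n$ can be polynomial in $k/\varepsilon'$ and does not depend on δ. At equal budgets the gap is $\Omega(k/\log(2/\delta))$, so it persists in the usual regime $\delta\ll1/n$.

## 7 Conclusion

We have determined how much of the private accuracy of a non-numeric query is decided locally. The factor lost in error and the factor spent in budget have product $\Theta(m)$. Mixed dampening attains this trade-off, and a radius linear in the database size does not improve it.

The results are information-theoretic. Mixed dampening evaluates up to $\lceil m/b\rceil4^b$ envelopes, and each may be as hard to compute as a smooth sensitivity. The hard queries are specially constructed, and the linear radius uses a very large record domain. Two questions remain open: whether a linear radius is possible with binary records, and which natural classes of utilities, beyond metric errors, avoid the factor $m$.

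## References

1. N. Alon, J. Spencer. *The Probabilistic Method*. Wiley.
2. D. Antonova, A. Laro, A. McMillan, L. Wolf. Private selection with heterogeneous sensitivities. arXiv:2501.05309.
3. G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *GAFA*, 2012.
4. H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630.
5. H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML 2023.
6. A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. STOC 2008.
7. C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518.
8. I. Chaves, V. Farias, A. Perez, D. Mesquita, J. Machado. Differentially private selection using smooth sensitivity. IEEE S&P 2025.
9. T. Dick, A. Kulesza, Z. Sun, A. T. Suresh. Subset-based instance optimality in private estimation. ICML 2023.
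10. W. Dong, K. Yi. Universal private estimators. PODS 2023.
11. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
12. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
13. A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. NeurIPS 2020.
14. V. Farias, F. Brito, C. Flynn, J. Machado, S. Majumdar, D. Srivastava. Local dampening: differential privacy for non-numeric queries via local sensitivity. arXiv:2012.04117.
15. C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *GAFA*, 2018.
16. S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
17. Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.
18. R. McKenna, D. Sheldon. Permute-and-flip: a new mechanism for differentially private selection. NeurIPS 2020.
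19. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
20. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
21. M. Ostrovskii. Low-distortion embeddings of graphs with large girth. *J. Funct. Anal.*, 2012.
22. S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS 2021.
23. S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.
24. L. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.
25. G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Invent. Math.*, 2000.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Let $Z=\sum_{q\in\mathcal P}S(x,q)^{-b}$. Each block supports at most $\binom{2b-1}{b}\le4^b$ members of $\mathcal P$. By Jensen's inequality for the random $q$ drawn by the mechanism,
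$$\operatorname{err}(M_{MD},x)\le\mathbb E\,S(x,q)\le\big(\mathbb E\,S(x,q)^b\big)^{1/b}=\Big(\frac{|\mathcal P|}Z\Big)^{1/b}\le4\Big(\frac gZ\Big)^{1/b}. \tag{3}$$

Let $p$ be any distribution on $\mathcal R$, and let $p_j$ be its mass on block $j$. If $p_j>0$, the integers $\lfloor2b\,p(r)/p_j\rfloor$ for $r$ in that block sum to at least $2b-b=b$. Decrease them until they sum to $b$, and divide by $b$. This gives $q_j\in\mathcal P$ with $q_j\le2p/p_j$ pointwise.

Errors are nonnegative and $2/p_j\ge1$, so $S(x,q_j)\le2S(x,p)/p_j$. The $q_j$ are distinct, so convexity gives
$$Z\ge\frac{\sum_jp_j^{\,b}}{(2S(x,p))^b}\ge\frac{g^{1-b}}{(2S(x,p))^b}.$$
Substituting in (3) yields $\operatorname{err}(M_{MD},x)\le8g\,S(x,p)$.

Now let $M$ be $(\varepsilon,\delta)$-private, and let $p$ be the law of $M(x)$. By (1) with $\psi=\ell(y,\cdot)$,
$$e^{-\varepsilon d(x,y)}\ell(y,p)\le\operatorname{err}(M,y)+\delta/\varepsilon.$$
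Hence $S(x,p)\le\sup_{y\in B(x,t)}\operatorname{err}(M,y)+\delta/\varepsilon+e^{-\varepsilon t}$. Taking the infimum over $M$ proves the first claim.

For metric errors, let $q^*\in\mathcal P$ be the point mass at $f(x)$. The triangle inequality gives $\ell(y,q^*)\le\ell(y,p)+\ell(x,p)$, so $S(x,q^*)\le2S(x,p)$. Using $Z\ge S(x,q^*)^{-b}$ and $g^{1/b}\le2$ in (3) bounds the error by $16\,S(x,p)$. ∎

### A.2 Proof of Theorem 3

Put $\theta=(2k)^{-1/s}$.

**Step 1: covers of large girth.** Let $G$ be a finite connected simple graph with a base vertex $o$. For each walk starting at $o$, record the set $F$ of edges that it traverses an odd number of times. If the walk ends at $v$, the vertices of odd degree in $F$ form the set $\{o\}\triangle\{v\}$. So $F$ determines $v$.

Let $\widehat G$ be the graph on these sets in which $F$ is adjacent to $F\triangle\{e\}$ for every edge $e$ at $v$. It is finite, connected and simple, and $F\mapsto v$ is a covering.

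A cycle of $\widehat G$ projects to a closed walk without backtracking that uses every edge an even number of times. This walk contains a cycle of $G$, so $\operatorname{girth}(\widehat G)\ge2\operatorname{girth}(G)$. By iteration, $C$ has finite connected covers of arbitrarily large girth.

**Step 2: a coloring.** We claim that there is an $L\ge16K$, depending only on $n,k,s$, such that the edges of every finite cover $G$ of $C$ can be colored with $n$ colors so that:

- **(P1)** every path with $j\le16K$ edges has at least $j/2$ colors;
- **(P2)** every path with $L$ edges has more than $\theta n$ colors.

Color the edges independently and uniformly. To each path $P$ named in (P1) or (P2), attach the bad event that $P$ violates its condition. A violation of (P1) requires more than $j/2$ edges to repeat an earlier color of the path, so it has probability at most $2^j(16K/n)^{j/2}$. A violation of (P2) has probability at most $2^n\theta^L$, by a union bound over sets of colors.

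We use the Lovász local lemma [1, Chapter 5]. It says that all bad events can be avoided if there are numbers $x_P\in[0,1)$ with
$$\Pr[P\text{ bad}]\le x_P\prod_{P'}(1-x_{P'}),$$
where $P'$ ranges over the other paths that share an edge with $P$.

Take $\mu=1/(2s)$ and $x_P=\Pr[P\text{ bad}]\,e^{\mu|P|}$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, it suffices to show that $\sum_{P\ni e}x_P\le\mu/2$ for every edge $e$.

A path can branch only over a corner, and in at most $k$ ways. So at most $j\,k^{\min\{j,\ j/s+1\}}$ paths with $j$ edges contain $e$. The paths of (P1) contribute at most $\sum_{j\ge1}j\omega^j$, where
$$\omega=8\sqrt e\,k\sqrt{K/n}\le\frac1{32s}.$$
This sum is at most $4\omega\le\mu/4$. The paths of (P2) contribute at most
$$L\,k^{L/s+1}\,2^n\theta^Le^{\mu L}=Lk\,2^n\big(\sqrt e/2\big)^{L/s}.$$
This is at most $\mu/4$ for large $L$, which proves the claim.

**Step 3: the databases.** Let $\theta'=(4k)^{-1/s}$ and $\eta=\sqrt{1-\theta'}-24K/n$. We have
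$$\sqrt{1-\theta'}-\sqrt{1-\theta}\ge\frac{\theta-\theta'}2=\frac{\theta\,(1-2^{-1/s})}2\ge\frac1{8K}>\frac{24K}n.$$
So $\eta>\sqrt{1-\theta}$. Choose an integer $w$ with $w(\eta^2-1+\theta)>1$.

Take a finite connected cover $G$ of $C$ with girth larger than $2wL+120K$, and color it as in Step 2. Let $Y=\widehat G$, let $\varphi$ be the composite covering onto $C$, and let $\rho$ be the graph distance in $Y$.

Let $\mathcal D$ be the set of all sets of edges of $G$. Identify a vertex $F$ of $Y$ with the database whose $c$-th record is the set of edges of $F$ with color $c$. Then $d(F,F')$ is the number of colors on $F\triangle F'$. This gives property 1, and hence $d\le\rho$ on $Y$.

The set $F\triangle F'$ contains a path with $\min\{\rho(F,F'),L\}$ edges. If it contains a cycle, this follows from the girth. Otherwise it is a forest with at most two vertices of odd degree. It is then a single, possibly empty, path between the endpoints of $F$ and $F'$. Following this path leads from $F$ to $F'$ in $Y$, so its length is at least $\rho(F,F')$.

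By (P1) and (P2), all pairs of vertices of $Y$ therefore satisfy
$$d<8K\ \Longrightarrow\ \rho\le2d,\qquad\qquad \rho\ge L\ \Longrightarrow\ d>\theta n. \tag{4}$$

**Step 4: balls induce forests.** Suppose that a cycle of $Y$ lies in $B(z,t+24K)$. Take its vertices at positions $0,L,\dots,(w-1)L$. Paths shorter than half the girth are geodesics, so these vertices are pairwise at graph distance at least $L$. By (4), any two of them agree in fewer than $(1-\theta)n$ records. Each of them agrees with $z$ in at least $\eta n$ records.

Let $c_i$ be the number of these vertices that agree with $z$ in record $i$. By Cauchy–Schwarz,
$$(w\eta n)^2\le\Big(\sum_ic_i\Big)^2\le n\sum_ic_i^2\le n\big(wn+w^2(1-\theta)n\big).$$
Thus $w(\eta^2-1+\theta)\le1$, a contradiction. This proves property 2.

**Step 5: the retraction.** For $y\in N$, put $U_y=Y\cap B(y,3K)$ and
$$\Phi_y(v)=\max_{x\in U_y}\big(\rho(v,x)-7d(y,x)\big),\qquad v\in Y.$$
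Let $\pi(y)$ be a minimizer of $\Phi_y$. If $y\in Y$, then $\Phi_y(y)=0$ by (4), while $\Phi_y(v)\ge\rho(v,y)$. So $\pi(y)=y$.

Let $y,y'\in N$ be neighbors, possibly equal, and let $U=U_y\cup U_{y'}$. Points of $U$ are within Hamming distance $6K+1\le7K$ of each other. By (4), they are within graph distance $14K$.

Let $x_0$ be a vertex of $Y$ nearest to $y$, and let $d_0=d(y,x_0)\le K$. Then
$$\rho(\pi(y),x_0)-7d_0\le\Phi_y(\pi(y))\le\Phi_y(x_0)\le14K-7d_0.$$
So $\rho(\pi(y),x_0)\le14K$ and $d(y,\pi(y))\le15K$.

For $x\in U\setminus U_y$ and any $v$,
$$\rho(v,x)-7d(y,x)\le\rho(v,x_0)+14K-21K\le\rho(v,x_0)-7d_0.$$
Hence the maximum defining $\Phi_y$ may be taken over $U$. The same holds for $y'$, so
$$|\Phi_y-\Phi_{y'}|\le7. \tag{5}$$

The set $U$ and the vertices $\pi(y),\pi(y')$ lie within graph distance $28K$ of $x_0$. By the girth bound, this graph ball is a tree whose distances agree with $\rho$. We claim that every $v$ in this tree satisfies
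$$\Phi_y(v)\ge\Phi_y(\pi(y))+\rho(v,\pi(y))-1. \tag{6}$$

For $v\ne\pi(y)$, let $v_1$ be the first vertex after $\pi(y)$ on the way to $v$, and let $x$ attain the maximum in $\Phi_y(v_1)$. If $x$ were on the $v_1$ side of the edge $\pi(y)v_1$, then $\Phi_y(\pi(y))\ge\Phi_y(v_1)+1$, contradicting minimality. So $x$ is on the other side, and $\Phi_y(v)\ge\Phi_y(v_1)+\rho(v,v_1)$. This gives (6).

Add (6) at $v=\pi(y')$ to the same inequality with $y$ and $y'$ exchanged. By (5), $2\rho(\pi(y),\pi(y'))-2\le14$. This proves property 3.

**Binary records.** Given $t$, take $G$ with girth larger than $2t+120K$, and give every edge its own color. Each record is then one bit. The argument of Step 3 gives $d\ge\min\{\rho,\operatorname{girth}(G)-1\}$.

Every cycle of $Y$ contains two vertices with $\rho\ge\operatorname{girth}(G)$. Their Hamming distance exceeds $2(t+24K)$, which gives property 2. Step 5 uses only the girth and the first implication of (4), so it applies unchanged. ∎

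### A.3 Proof of Lemma 1

For $x\in X$, lift to $Y$ the path of $C$ that starts at $\varphi(x)$ and moves coordinate $i$ to its other end. Let $\sigma(x)\in X$ be the endpoint of the lift. Lifts are unique, so $\sigma$ is an involution of $X$. It satisfies $d(x,\sigma(x))\le s$ and $\varphi(\sigma(x))_i=s-\varphi(x)_i$.

By (1) and $\varepsilon's\le1$, every fixed $x\in X$ satisfies
$$\Pr[M(x)\in O_{\varphi(x)_i}]\le e\,\Pr[M(\sigma(x))\in O_{s-\varphi(\sigma(x))_i}]+2\delta'/\varepsilon'.$$
Average over $x$, and note that $\sigma(x)$ is also uniform in $X$. ∎

### A.4 Proof of Theorem 4

We have $m/3\le k\le m/2$ and $1/(2\varepsilon')\le s\le1/\varepsilon'$. By (2), the hypotheses of Theorem 3 hold. The argument below uses only its conclusions, so it also covers binary records.

**Privacy of $M_z$.** Let $y,y'$ be neighbors. If one of them is outside Ω, then $h^*(y,r)$ and $h^*(y',r)$ lie in $[0,1]$ by (F1). Otherwise they differ by at most 8 by (F1) and (F2), because a counter changes by at most 1 along an edge of $T$. So each weight and the sum of the weights change by a factor of at most $e^{8\alpha}$. Thus $M_z$ is ε-private on all of $\mathcal D^n$.

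**Accuracy of $M_z$.** Let $y\in B(z,t)$. If $\lambda(y)=0$, every pair has error 0. Otherwise (F3) gives $\kappa(y)\ge K/2\ge H$, so $h^*(y,\cdot)=h(v,\cdot)$ for $v=\pi(y)$. The error is at most the probability of choosing a pair that is incorrect at $v$.

Consider the path from the root to $v$, and a pair that is incorrect at $v$. If the pair is incorrect along the whole path, its counter is $H$. Otherwise it was last correct $j\ge1$ steps above $v$, and its counter is at least $\min\{j,H\}$.

In the second case, that ancestor lies over a corner, and the step leaving it makes only one pair incorrect. Ancestors over corners are $s$ steps apart. So the total weight of the incorrect pairs is at most
$$2ke^{-\alpha H}+\sum_{j\ge0}e^{-\alpha sj}\le2ke^{-\alpha H}+1+\frac1{\alpha s}.$$

The last $H$ steps of the path, or the whole path if it is shorter, involve at most $H/s+1$ subdivided edges of $C$. Since $k\ge4$, at least $k-H/s-1\ge k/2$ pairs are correct throughout these steps. Their counters are 0, so the total weight of all pairs is at least $k/2$.

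Using $e^{-\alpha H}\le1/(\alpha H)$, $H\ge sk/8$ and $\alpha s\le1$, we obtain
$$\operatorname{err}(M_z,y)\le4e^{-\alpha H}+\frac2k\Big(1+\frac1{\alpha s}\Big)\le\frac{36}{\alpha sk}\le3456\,\frac{\varepsilon'}{m\varepsilon}.$$

**Global lower bound.** At $x\in X$, the pairs $(i,\varphi(x)_i)$ have error 0 and all other outputs have error 1. Let $E$ be the error of an $(\varepsilon',\delta')$-private mechanism, averaged over $X$. Apply Lemma 1 with $O_c=\{(i,c)\}$ and sum over $i$. This gives
$$1-E\le eE+2k\delta'/\varepsilon'\le eE+1/20.$$
Hence $E\ge0.95/(1+e)>1/4$. ∎

### A.5 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorems 1 and 2 with $b=\lfloor\varepsilon'/(2\varepsilon)\rfloor$. The resulting factor is at most $16m/b\le64m\varepsilon/\varepsilon'$. Conversely, $e^{-\varepsilon t}\le1/m$, so Theorem 4 forces $1/4\le3457A\,\varepsilon'/(m\varepsilon)$.

For Corollary 2, let $u$ be the utility function of Theorem 4. Choose $x$ with $\operatorname{err}(M_u,x)\ge1/4$. Let $u'$ agree with $u$ on $B(x,t)$ and vanish elsewhere.

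By locality, $M_{u'}(x)$ has the same law as $M_u(x)$, so its error at $x$ is at least $1/4$. The mechanism $M_x$ of Section 5.2 has error at most $3456\,\varepsilon'/(m\varepsilon)$ for $u'$ on the ball, and error 0 outside it. ∎

### A.6 Proof of Theorem 5

**Privacy.** Let $J$ have the law of $J_1$, and let $c,c'$ be integers with $|c-c'|\le8$. On their common support, the laws of $J-c$ and $J-c'$ differ by a factor of at most $e^{8\alpha}=e^{\varepsilon/2}$. Each puts mass at most $8e^{-\alpha(W-8)}\le\delta/2$ outside the common support.

Let $y,y'$ be neighbors. If one of them is outside Ω, both outputs are 0 by (F1). Otherwise (F2) shows that $\pi(y)$ and $\pi(y')$ have a common ancestor $v$, at distances $c,c'\le8$ above them.

Since $J_2\ge8$, we have $\operatorname{anc}(\pi(y),J_2)=\operatorname{anc}(v,J_2-c)$, and likewise for $y'$. The two outputs are therefore the same function of
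$$(J_1-\kappa(y),\ J_2-c)\qquad\text{and}\qquad(J_1-\kappa(y'),\ J_2-c'),$$
respectively. The laws of these pairs differ by a factor of at most $e^\varepsilon$ on their common support. Each has mass at most δ outside it. This proves $(\varepsilon,\delta)$-privacy.

**Accuracy.** Let $y\in B(z,t)$. If $y\notin N$, both the output and $f(y)$ are 0. Otherwise, by (F3), the scalar factor of the output lies in $[0,1]$ and is within $2J_1/K$ of $\lambda(y)$. The vector factor is within $\ell_1$ distance $J_2$ of $a(y)$. Since $\|a(y)\|_1\le K$, the error is at most
$$2J_1+J_2\le3(8+2W)=O\big(\varepsilon^{-1}\log(2/\delta)\big).$$

**Global lower bound.** On $X$ we have $f=\varphi$. Fix a coordinate $i$. Let $O_0$ be the event that coordinate $i$ of the output is below $s/2$, and let $O_s$ be its complement.

By Lemma 1 and $\delta'\le\varepsilon'/40$, the output lands on the wrong side with probability at least $0.95/(1+e)>1/4$ for a uniform $x\in X$. When it does, the error in coordinate $i$ is at least $s/2$. Summing over $i$, the average $\ell_1$ error is at least $ks/8\ge k/(16\varepsilon')$. ∎
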